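\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Overlap in Preference-Based Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

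\begin{abstract}
An alignment method has \emph{distortion} $D$ if it secures a $1/D$ fraction of the optimal welfare from feedback that need not reveal utilities. Brodkey, Tamez, and Roth showed that with one Bradley--Terry comparison per user, the optimal population distortion can be secured on many overlapping groups at once. We determine what overlap costs for arbitrary utility classes and arbitrary finite feedback. It never raises the distortion factor. Any factor that one population can be guaranteed from $n$ users, up to additive error $\eps$, can be guaranteed to $K$ overlapping groups of mass at least $p$ from $O(n\log(Km)/(p\eps))$ users, up to error $5\eps$. Here $m$ is the number of responses. The extra factor $1/\eps$ is necessary: in a fixed model with six responses, one population needs $O(\eps^{-2})$ users, while overlapping groups need $\widetilde\Theta(\eps^{-3}\log K)$. For every fixed model and large $K$, we identify the minimax groupwise error up to constants. Beyond distortion, a welfare guarantee survives overlap exactly when it is implied by an attainable convex guarantee. Instance-optimal guarantees need not survive, even under Bradley--Terry comparisons.
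\end{abstract}

\section{Introduction}

Preference-based alignment learns what to serve from users' answers to simple questions, such as which of two responses is better. When users disagree, these answers may not identify the response of highest average utility. G\"olz, Haghtalab, and Yang (GHY)~\citeyearpar{ghy} measure the resulting loss by distortion. For one Bradley--Terry comparison per user at inverse temperature $\beta$, they show that Nash learning from human feedback \citep{munos} attains the optimal worst-case factor $D_\beta:=\frac\beta2\coth\frac\beta2$. Brodkey, Tamez, and Roth (BTR)~\citeyearpar{btr} attain this factor simultaneously on $K$ overlapping groups, with a number of users that is logarithmic in $K$.

BTR's proof uses a special feature of that model. Win margins are observable, antisymmetric, and bound welfare from below, so they can stand in for the losses that multigroup learning normally observes. Other models involve rankings, ratings, repeated comparisons, or structured utilities, and their optimal rules need not come with such a surrogate. The obvious general methods fail. Mixing the groups' own lotteries can lose a factor equal to the number of groups that contain a user, and treating every intersection separately can take $2^{\Omega(K)}$ samples. We ask which population guarantees extend to overlapping groups, and how much data the extension takes.

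\subsection{Our model and contribution}

A known model lists the possible user types. A type specifies utilities for $m$ responses and the law of the user's answer to each available question. We assume no particular relation between utilities and answers. The learner sees $T$ independent users, observes their group memberships, and asks each one question. The bounds in this summary are for unconstrained lotteries.

\paragraph{Every distortion guarantee is a groupwise guarantee.}
Suppose some algorithm attains distortion $D$ on every single population from $n$ users, with expected violation at most $\eps$. Theorem~\ref{thm:transfer} gives one policy that, with probability $1-\delta$, provides every group of mass at least $p$ with welfare at least
\[
\frac{W_k^\star}{D}-4\eps-\frac{24\,n\log(2Km/\delta)}{Tp},
\]
where $W_k^\star$ is the welfare of the group's best response. The factor $D$ is unchanged. The bound does not depend on the numbers of types, questions, or answers.

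\paragraph{Overlap can change the exponent.}
This transfer turns a sample complexity of $\eps^{-2}$ into $\eps^{-3}$. No such loss occurs for disjoint groups or in BTR's model. Theorem~\ref{thm:separation} shows that it is unavoidable in general, even with six responses and with every group containing half the population.

\paragraph{The groupwise rate of every model.}
Both results come from one function $\omega$, which compares the welfare value of a hidden user attribute with the information that an answer carries about it. For every fixed model and sufficiently many groups, the minimax mass-weighted error is $\Theta(\omega(\log K/T))$ (Theorem~\ref{thm:minimax}). No regularity of the model or of $\omega$ is required.

\paragraph{Beyond worst-case distortion.}
BTR also prove a sharper bound for groups whose members agree. Theorem~\ref{thm:convex} determines all such refinements: a promise of welfare can be kept for all groups at once if and only if it is implied by an attainable promise that is convex in the population. This restriction has consequences in BTR's own model. There are groups that could each be guaranteed distortion $1+2/\beta$ alone, while one of them must suffer $\Omega(\beta/\log\beta)$ when they overlap (Proposition~\ref{prop:bt}).

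\paragraph{Connections to prior work.}
Our algorithm combines sleeping experts \citep{freund,blum} with exploration by optimization \citep{ls,lg,frss}, and its analysis follows those works. The new results are the transfer from population learners, the matching lower bounds, and the characterization. Section~\ref{sec:related} gives a fuller comparison.

\section{Preliminaries}

All logarithms are natural, and $x_+:=\max\{x,0\}$. For distributions on a finite set, $\KL$ is the Kullback--Leibler divergence and $\Hel(P,Q):=1-\sum_y\sqrt{P(y)Q(y)}\le\KL(P\|Q)$.

\paragraph{Models and populations.}
There are $m$ responses, called \emph{alternatives}. A \emph{model} consists of:
\begin{itemize}[itemsep=0pt]
\item a measurable type space $\Theta$ with utilities $u:\Theta\to[0,1]^m$;
\item finite sets $\mathcal E$ of questions and $\mathcal Y$ of answers, with answer laws $P_\theta(\cdot\mid e)$;
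\item a nonempty compact convex set $\B$ of feasible lotteries over the alternatives.
\end{itemize}
In the \emph{social choice setting} every lottery is feasible. In the \emph{alignment setting}, $\B$ is a KL ball. A question may encode an adaptive interview of bounded length. The definition covers noiseless rankings with normalized utilities \citep{boutilier}, Plackett--Luce rankings \citep{alipour}, repeated comparisons \citep{aiyer}, and bounded linear utilities \citep{ge} with a finite question set.

A \emph{population} is any distribution $\mu$ on $\Theta$. Its \emph{answer table} is $P_\mu:=\E_\mu P_\theta$. Its welfare is $W_\mu(q):=\E_\mu[q^\top u]$, and $W^\star_\mu:=\max_{q\in\B}W_\mu(q)$. A \emph{population learner} questions $n$ independent users from $\mu$, possibly adaptively and at random, and returns $\widehat q\in\B$.

\paragraph{Groups and training data.}
An \emph{instance} is a joint law of a context $X$ and a type $\theta$, together with $K$ known sets of contexts $G_1,\dots,G_K$. Group $k$ has mass $p_k>0$ and conditional type distribution $\mu_k$. On each of $T$ rounds, the learner sees the context of a fresh user, chooses a question, and sees the answer. It returns a \emph{policy} $\pi$ mapping contexts to $\B$. Group welfare is $W_k(\pi):=\E[\pi(X)^\top u(\theta)\mid X\in G_k]$, and $W_k^\star:=W^\star_{\mu_k}$.

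\paragraph{Guarantees.}
A \emph{guarantee} $\Gamma$ promises welfare $\Gamma(\mu)$ to each population $\mu$. The shortfall on group $k$ is
\[
\Gap_k(\pi):=\Gamma(\mu_k)-W_k(\pi).
\]
Distortion $D\ge1$ is the guarantee $\Gamma(\mu)=W^\star_\mu/D$. Except in Section~\ref{sec:beyond}, we take
\begin{equation}
\Gamma(\mu)=\max_{c\in\C}\E_\mu[v_c]
\label{eq:benchmarks}
\end{equation}
for a set $\C$ of $N$ bounded \emph{benchmarks} $v_c:\Theta\to(-\infty,1]$. In the social choice setting, distortion has this form with $N=m$ and $v_c=u_c/D$. For any other $\B$, use $v_q=q^\top u/D$ with $q$ in an $\ell_1$ $\eps$-net of $\B$. This lowers the promise by at most $\eps$ and has $\log N\le m\log(3/\eps)$.

\begin{definition}[Splits and the overlap modulus]
A \emph{split} $S$ is a finite list of populations $\nu_i$, called \emph{cells}, with positive weights $w_i$ summing to one. With $\bar\nu:=\sum_iw_i\nu_i$, its \emph{value} and \emph{information} are
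\[
\Val(S):=\sum_iw_i\Gamma(\nu_i)-W^\star_{\bar\nu},
\qquad
I(S):=\max_{e\in\mathcal E}\sum_iw_i\,\KL\bigl(P_{\nu_i}(\cdot\mid e)\,\big\|\,P_{\bar\nu}(\cdot\mid e)\bigr).
\]
For $h>0$, with the convention $h/0=\infty$, the \emph{overlap modulus} is
\[
\omega(h):=\sup_S\ \Val(S)_+\cdot\min\{1,h/I(S)\}.
\]
Replacing $\KL$ by $\Hel$ defines $\widetilde I\le I$ and $\widetilde\omega\ge\omega$.
\end{definition}

The cell index plays the role of a hidden attribute. The value is the average amount by which the promises must be broken if every cell receives the same lottery. The information is the most that one answer reveals about the attribute. The modulus is nondecreasing and satisfies $\omega(sh)\ge s\,\omega(h)$ for $s\in(0,1]$.

\begin{example}[Bradley--Terry comparisons]
\label{ex:bt}
Let $\Theta=[0,1]^m$, and let a user's win-minus-loss margin for $b$ against $a$ be $\tanh(\beta(u_b-u_a)/2)$. Consider distortion $D_\beta$ in the social choice setting. Lemma~1 of GHY gives
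\[
u_b/D_\beta-u_a\le(2/\beta)\tanh(\beta(u_b-u_a)/2).
\]
Let cell $i$ have best alternative $b_i$ and margin matrix $M_i$. Put $\bar M:=\sum_iw_iM_i$, and let $q$ be the law of $b_i$ under $w$. Since $q^\top\bar Mq=0$,
\[
\Val(S)\le\frac2\beta\sum_iw_i\bigl((M_i-\bar M)q\bigr)_{b_i}
\le\frac2\beta\sum_b\sqrt{8q_b\widetilde I(S)}.
\]
The last step is Cauchy--Schwarz with $\sum_iw_i(M_i-\bar M)_{ba}^2\le8\widetilde I(S)$. Hence $\widetilde\omega(h)\le6\sqrt{mh}/\beta$.
\end{example}

\section{Simultaneous welfare guarantees}

We first bound groupwise error by the modulus. We then bound the modulus by the performance of an arbitrary population learner.

\begin{theorem}[Groupwise error from the modulus]
\label{thm:upper}
Fix $h,\alpha>0$ and $\delta\in(0,1)$, and put $H:=\log(2KN/\delta)$. The two variants of Algorithm~\ref{alg:main} return feasible policies $\widehat\pi$, depending on context only through group memberships, with the following properties.
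\begin{enumerate}[label=(\alph*)]
\item If $\omega(h)\le\alpha$, then for every $k$,
\[
\E[\Gap_k(\widehat\pi)]\le\alpha\Bigl(1+\frac{\log(2KN)}{hTp_k}\Bigr).
\]
\item If $\widetilde\omega(h)\le\alpha$, then with probability at least $1-\delta$, simultaneously for every $k$,
\[
\Gap_k(\widehat\pi)\le\alpha\Bigl(1+\frac{3H}{hTp_k}\Bigr).
\]
\end{enumerate}
\end{theorem}

Section~\ref{sec:analysis} gives the proof. Taking $h=3H/(Tp)$ in part (b) gives error $2\alpha$ on every group of mass at least $p$. In Example~\ref{ex:bt} this is $O(\beta^{-1}\sqrt{mH/(Tp)})$, the rate found by BTR.

\begin{theorem}[Transfer from one population to all groups]
\label{thm:transfer}
Fix any model, a population learner using $n$ users, and $p\in(0,1]$. Each bound below is achievable with probability at least $1-\delta$, simultaneously on all groups with $p_k\ge p$.
\begin{enumerate}[label=(\alph*)]
\item If $\E[(\Gamma(\mu)-W_\mu(\widehat q))_+]\le\eps$ for every population $\mu$, then
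\[
\Gap_k(\widehat\pi)\le4\eps+\frac{24nH}{Tp}.
\]
\item If only $\E[\Gamma(\mu)-W_\mu(\widehat q)]\le\eps$ for every $\mu$, where $\eps\ge0$, then
\[
\Gap_k(\widehat\pi)\le2\eps+10\sqrt{\frac{nH}{Tp}}.
\]
\end{enumerate}
\end{theorem}

A learner whose error is at most $\eps/2$ with probability $1-\eps/2$ satisfies hypothesis (a).

\paragraph{Why a population learner bounds the modulus.}
A learner run on a pooled population behaves almost as it would on each cell, unless the cells are easy to tell apart. We use the following form of Hellinger subadditivity. See \citet{jayram} and \citet{fhqr} for inequalities of this kind, and Appendix~\ref{app:measure} for a short proof.

\begin{lemma}[Change of population]
\label{lem:measure}
Let $\E^\nu$ denote expectation over a run of a population learner on $\nu$, with questions $e_1,\dots,e_n$. For another population $\mu$, put
\[
\eta:=\sum_{t=1}^n\E^\nu\Hel\bigl(P_\mu(\cdot\mid e_t),P_\nu(\cdot\mid e_t)\bigr).
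\]
Every function $g$ of the run with values in $[0,1]$ satisfies
\[
\E^\nu g\le2\E^\mu g+4\eta
\qquad\text{and}\qquad
\E^\nu g\le\E^\mu g+\sqrt{8\eta}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix a split $S$ and run the learner on $\bar\nu$. Its output is feasible, so
\[
\Val(S)\le\sum_iw_i\,\E^{\bar\nu}\bigl[\Gamma(\nu_i)-W_{\nu_i}(\widehat q)\bigr].
\]
Apply Lemma~\ref{lem:measure} with $\nu=\bar\nu$ and $\mu=\nu_i$. The resulting quantities $\eta_i$ all refer to the same run, so $\sum_iw_i\eta_i\le n\widetilde I(S)$.

In case (a), the choice $g=(\Gamma(\nu_i)-W_{\nu_i}(\widehat q))_+$ gives $\Val(S)\le2\eps+4n\widetilde I(S)$. In case (b), the choice $g=1-W_{\nu_i}(\widehat q)$ and Jensen's inequality give $\Val(S)\le\eps+(8n\widetilde I(S))^{1/2}$. Therefore
\[
\widetilde\omega(h)\le2\eps+4nh
\qquad\text{or}\qquad
\widetilde\omega(h)\le\eps+\sqrt{8nh},
\]
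respectively. Apply Theorem~\ref{thm:upper}(b) with $h=3H/(Tp)$.
\end{proof}

\subsection{Why the rates cannot be improved}

This subsection concerns distortion in the social choice setting. Its proofs are in Appendix~\ref{app:lower}. Let $\Err(T,K)$ be the minimax value of $\max_kp_k\E[\Gap_k(\widehat\pi)]$, over algorithms with $T$ users and instances with at most $K$ groups.

\begin{theorem}[The minimax groupwise error]
\label{thm:minimax}
Fix any model and any $D\ge1$. Let $T\ge2$, and let $K=md$ for an integer $d$ with $\log d\ge32\log^2T$. Then
\[
\frac1{48m^2}\,\omega\Bigl(\frac{\log(K/m)}T\Bigr)-\frac3{T^2}
\ \le\ \Err(T,K)\ \le\
2\,\omega\Bigl(\frac{\log(2Km)}T\Bigr).
\]
\end{theorem}

Since $\omega(h)\ge\min\{h,1\}\,\omega(1)$, the term $3/T^2$ is negligible unless $\omega$ is identically zero. Thus for each fixed model, $\Err(T,K)=\Theta(\omega(\log K/T))$ in this range as $T\to\infty$.

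The next theorem shows that the losses in Theorem~\ref{thm:transfer} occur. Say that a family of groups \emph{needs} $T$ users if no algorithm with fewer users ensures $\E[\Gap_k(\widehat\pi)]\le\eps$ for every group in every instance.

\begin{theorem}[The price of overlap]
\label{thm:separation}
In parts (a) and (b), let $\eps>0$ be sufficiently small and $K\ge\eps^{-10}$.
\begin{enumerate}[label=(\alph*)]
\item There is a fixed model with $m=6$ and $D=3/2$ in which a population learner has error $\eps$ with probability $1-\delta$ from $O(\eps^{-2}\log(2/\delta))$ users. In the same model, some family of at most $K$ groups, each of mass at least $1/2$, needs
\[
\Omega\Bigl(\frac{\log K}{\eps^3\log^2(1/\eps)}\Bigr)\ \text{users}.
\]
\item For every $n$, there is a model with $m=2$ and $D=3/2$ satisfying hypothesis (b) of Theorem~\ref{thm:transfer} with zero error, in which some family of at most $K$ groups of mass $1/2$ needs $\Omega(n\log K/\eps^2)$ users.
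\item For every integer $r\ge3$, there is a model with $\log m=\Theta(2^r)$ and $D=2$ satisfying hypothesis (a) with $\eps=1/(80r)$ and $n=O(r^2)$, in which $2r$ groups of mass $1/2$ need $\Omega(\log m)$ users.
\end{enumerate}
\end{theorem}

In part (a), Theorem~\ref{thm:transfer} shows that $O(\eps^{-3}\log(1/\eps)\log K)$ users suffice. The groupwise exponent is therefore exactly three.

\subsection{Beyond worst-case distortion: convex guarantees}
\label{sec:beyond}

Now let $\Theta$ be a compact metric space on which $u$ and $P_\theta$ are continuous, and let $\Gamma$ be any weakly continuous guarantee. Finite models and the Bradley--Terry model are included. A \emph{rule} $F$ maps answer tables to feasible lotteries, and so represents a population learner with unlimited data. It \emph{attains} a guarantee $\Gamma'$ if $W_\mu(F(P_\mu))\ge\Gamma'(\mu)$ for every $\mu$.

\begin{theorem}[Which guarantees survive overlap]
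\label{thm:convex}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Given a distribution on finitely many contexts, a family of groups, and the exact answer table at every context, some feasible policy has $\Gap_k\le0$ for all $k$ in every instance consistent with these data.
\item Some rule attains a convex guarantee $\Gamma'\ge\Gamma$.
\item For every $\eps>0$ there is a constant $C_\eps$ such that, for all $K,p,\delta$, a sample of $C_\eps\log(2K/\delta)/p$ users suffices to obtain $\Gap_k\le\eps$ on all groups of mass at least $p$ with probability $1-\delta$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:convex} gives the proof. A guarantee is thus either impossible under overlap even with unlimited data, or learnable at a cost logarithmic in $K$. Distortion is convex, so its optimal factor is the same for groups and for populations, for every $\B$. BTR's refined guarantee equals $D_\beta W_\mu^\star-(D_\beta-1)\E_\mu\max_au_a$, which is also convex.

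It is natural to want more, namely that each group receive the best distortion its own comparison data can certify. This fails by nearly the full worst-case factor.

\begin{proposition}[Instance-optimal guarantees conflict]
\label{prop:bt}
In the Bradley--Terry model with $\beta\ge5$ and unconstrained lotteries, there are contexts, groups, and answer tables with both of the following properties.
\begin{enumerate}[label=(\alph*)]
\item For each group, some alternative has distortion at most $1+2/\beta$ on every population that has the group's answer table.
\item For every algorithm and sample size, some consistent instance has a group with $W_k^\star>0$ and
\[
\E[W_k(\widehat\pi)]\le\frac{12\log\beta}{\beta}\,W_k^\star.
\]
\end{enumerate}
\end{proposition}

The construction is in Appendix~\ref{app:bt}.

\section{Groupwise Learning from Arbitrary Feedback}

The algorithm keeps a weight for each pair of a group and a benchmark. It cannot observe whether it has broken a promise. It therefore chooses weight multipliers that nearly preserve total weight, while making a benchmark's weight grow whenever the promise to it is broken.

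Let $\varphi(z):=\log z$ for part (a) of Theorem~\ref{thm:upper}, and $\varphi(z):=2(1-z^{-1/2})$ for part (b). Both functions are increasing and concave. Put $\kappa:=1/(2T)$.

\begin{lemma}[One-round certificate]
\label{lem:certificate}
Assume the corresponding hypothesis of Theorem~\ref{thm:upper}. For every distribution $\lambda$ on $\C$ with full support, there are a lottery $q\in\B$, a distribution $\rho$ on $\mathcal E$, and multipliers $z_c(e,y)\ge\kappa$ such that
\begin{align}
\sum_c\lambda_cz_c(e,y)&\le1+\kappa&&\text{for all }e,y,
\label{eq:budget}\\
\E_{e\sim\rho,\;y\sim P_\theta(\cdot\mid e)}\bigl[\varphi(z_c(e,y))\bigr]
&\ge h\Bigl(\frac{v_c(\theta)-q^\top u(\theta)}{\alpha}-1\Bigr)&&\text{for all }c,\theta.
\label{eq:growth}
\end{align}
\end{lemma}

Fix one such certificate for each $\lambda$. A context outside every group receives a fixed feasible lottery and causes no update.

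\begin{algorithm}[htbp]
\caption{Groupwise learning from arbitrary feedback}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\xi(k,c)=1/(KN)$ for every group $k$ and benchmark $c$.
\For{$t=1,\dots,T$}
\State For any context $x$, define $\lambda_c(x)\propto\sum_{k:x\in G_k}\xi(k,c)$.
\State Let $\pi_t(x)$ be the lottery in the certificate for $\lambda(x)$.
\State Observe $X_t$ and take the certificate $(q,\rho,z)$ for $\lambda(X_t)$.
\State Ask $e_t\sim\rho$, observe $Y_t$, and set $z_{t,c}=z_c(e_t,Y_t)$.
\State Multiply $\xi(k,c)$ by $z_{t,c}$ for every $c$ and every $k$ with $X_t\in G_k$.
\EndFor
\State \Return $\widehat\pi=\frac1T\sum_{t=1}^T\pi_t$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computation.}
A certificate solves a convex program with $m+|\mathcal E|+N|\mathcal E||\mathcal Y|$ variables, independently of $K$. The program has a constraint for every pair $(c,\theta)$, and we make no efficiency claim for implicitly described models. In the Bradley--Terry model, BTR's algorithm has advantages that ours lacks. It is efficient, it adapts to every group's mass, and it pays only the KL radius in place of $\log N$.

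\section{Why the welfare guarantee holds}
\label{sec:analysis}

The proof has two steps. Duality shows that any obstruction to a certificate is a split with large value and little information. The bound on total weight then limits every group's accumulated shortfall.

\subsection{Certificates exist}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Use the variables $Z_c(e,y)=\rho(e)z_c(e,y)$. Let $\mathcal D$ be the set of triples $(q,\rho,Z)$ with $q\in\B$, $\rho$ a distribution, and
\[
Z_c(e,y)\ge\kappa\rho(e),\qquad\sum_c\lambda_cZ_c(e,y)\le(1+\kappa)\rho(e).
\]
This set is compact and convex. On it, the perspective $\rho(e)\varphi(Z_c(e,y)/\rho(e))$, taken to be zero when $\rho(e)=0$, is concave. It is also continuous, because the ratio lies in $[\kappa,2/\lambda_c]$.

Let $\Psi$ be the left side of \eqref{eq:growth} minus the right side, extended linearly to finitely supported distributions over pairs $(c,\theta)$. The minimax theorem of \citet{fan} gives $\max\inf=\inf\max$ for a function that is continuous and concave on a compact convex set in its first argument and affine on a convex set in its second. It therefore suffices to make $\Psi\ge0$ against each such distribution separately.

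Such a distribution gives weights $w_c$ and conditional populations $\nu_c$, with $\nu_c$ chosen arbitrarily when $w_c=0$. The cells of positive weight form a split $S$. Write $J:=I(S)$ in case (a) and $J:=\widetilde I(S)$ in case (b). Choose $q$ to maximize $W_{\bar\nu}$. By the definition of the modulus,
\[
\sum_cw_c\E_{\nu_c}[v_c-q^\top u]\le\Val(S)\le\alpha\max\{1,J/h\}\le\alpha(1+J/h).
\]
So the average of the right side of \eqref{eq:growth} is at most $J$.

Let $\rho$ be the point mass on a question $e$ attaining $J$. Write $P_c:=P_{\nu_c}(\cdot\mid e)$, $\bar P:=\sum_cw_cP_c$, and $Q:=\sum_c\lambda_cP_c$. Set $z_c:=\kappa+P_c/Q$, with $0/0:=0$. These multipliers satisfy \eqref{eq:budget}.

In case (a), the average of the left side of \eqref{eq:growth} is at least
\[
\sum_cw_c\KL(P_c\|Q)=J+\KL(\bar P\|Q)\ge J.
\]
In case (b), define the vector $r:=\sum_cw_c\sqrt{P_c}$. Jensen's inequality gives $0\le r\le\sqrt{\bar P}$ coordinatewise. The average of the left side is at least
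\[
2\bigl(1-\langle r,\sqrt Q\rangle\bigr)\ge2(1-\|r\|_2)\ge1-\|r\|_2^2\ge1-\langle r,\sqrt{\bar P}\rangle=J.
\]
Thus $\Psi\ge0$ in both cases. Given a maximin solution, set $z=Z/\rho$ where $\rho(e)>0$ and $z=1$ elsewhere.
\end{proof}

\subsection{From bounded weight to group welfare}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:budget}, each round multiplies the total weight by at most $1+\kappa$. The total therefore never exceeds $(1+\kappa)^T<2$.

Fix a group $k$ and a benchmark $c$ attaining $\Gamma(\mu_k)$. Let $\zeta_t:=z_{t,c}$ if $X_t\in G_k$, and $\zeta_t:=1$ otherwise. The bound on total weight gives
\begin{equation}
\prod_{t=1}^T\zeta_t\le2KN.
\label{eq:product}
\end{equation}
The policy $\pi_t$ is fixed before user $t$ arrives, and $\varphi(1)=0$. Averaging \eqref{eq:growth} over that user, conditionally on the past, yields
\[
\E_{t-1}[\varphi(\zeta_t)]\ge b_t:=hp_k\bigl(\Gap_k(\pi_t)/\alpha-1\bigr).
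\]
Welfare is linear in the policy, so
\[
\sum_tb_t=hTp_k\bigl(\Gap_k(\widehat\pi)/\alpha-1\bigr).
\]

In case (a), \eqref{eq:product} gives $\E\sum_tb_t\le\E\sum_t\log\zeta_t\le\log(2KN)$, which is the claim.

In case (b), $\E_{t-1}[\zeta_t^{-1/2}]\le1-b_t/2\le e^{-b_t/2}$. Hence $\prod_t\zeta_t^{-1/2}e^{b_t/2}$ has expectation at most one. By Markov's inequality it is at most $K/\delta$, except with probability $\delta/K$. On that event, \eqref{eq:product} gives
\[
\sum_tb_t\le2\log(K/\delta)+\log(2KN)\le3H.
\]
A union bound over the groups completes the proof.
\end{proof}

\section{Related work}
\label{sec:related}

\paragraph{Population and groupwise distortion.}
Distortion originates with \citet{procaccia} and \citet{boutilier}, and GHY brought it to alignment. Later work varies the feedback and the utility class \citep{alipour,aiyer,ge} while serving a single population. BTR is the closest work. It introduced the groupwise problem studied here and solved it for one Bradley--Terry comparison per user. Theorem~\ref{thm:transfer} shows that preservation of the distortion factor is universal. Theorem~\ref{thm:separation} shows that preservation of the rate is not. Proposition~\ref{prop:bt} builds on GHY's two-type construction.

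\paragraph{Learning with overlapping-group guarantees.}
The reductions of \citet{blum}, \citet{tosh}, and \citet{acharya} use observed losses. \citet{bergam} study the price of multigroup guarantees in classification. \citet{rothblum} and \citet{noarov} characterize the losses and statistics that admit multigroup guarantees, and Theorem~\ref{thm:convex} is an analogue for welfare that the data do not identify. Exponents two and three also separate marginal calibration from multicalibration \citep{collina}. That result concerns calibration error, which is determined by the law of the observed data.

\paragraph{Decision making with unobserved rewards.}
Worst-case reasoning over observationally equivalent environments goes back to partial monitoring \citep{rustichini,perchet}. Convex envelopes describe attainable targets in constrained online learning \citep{mannor}. Our modulus is a relative of the information ratio \citep{russo,lg} and of the convexified decision-estimation coefficient \citep{frss}. Lemma~\ref{lem:certificate} adapts the minimax argument of \citet{lg} and \citet{frss}, including the latter's use of Hellinger distance for high-probability bounds.

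The lower bounds of \citet{frss} require observed rewards. \citet{ffgr} treat hidden rewards, with gaps between the upper and lower bounds. \citet{chen} obtain PAC bounds for metric-based losses under a growth condition, with a gap governed by the logarithm of the class size. Theorem~\ref{thm:minimax} needs no such conditions and matches the dependence on $\log K$. The reason is that overlapping groups can realize any split as a hidden attribute.

\begin{thebibliography}{99}\small
\bibitem[Acharya et al.(2024)]{acharya} K.~Acharya, E.~R. Arunachaleswaran, S.~Kannan, A.~Roth, and J.~Ziani. Oracle efficient algorithms for groupwise regret. ICLR, 2024.
\bibitem[Aiyer and Shao(2026)]{aiyer} S.~Aiyer and H.~Shao. How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795, 2026.
\bibitem[Alipour and Goyal(2026)]{alipour} H.~Alipour and M.~Goyal. Utilitarian distortion under probabilistic voting. arXiv:2602.11152, 2026.
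\bibitem[Bergam et al.(2026)]{bergam} N.~Bergam, S.~Deng, and D.~Hsu. The price of multi-group transductive learning. arXiv:2606.04423, 2026.
\bibitem[Blum and Lykouris(2020)]{blum} A.~Blum and T.~Lykouris. Advancing subgroup fairness via sleeping experts. ITCS, 2020.
\bibitem[Boutilier et al.(2015)]{boutilier} C.~Boutilier, I.~Caragiannis, S.~Haber, T.~Lu, A.~D. Procaccia, and O.~Sheffet. Optimal social choice functions: A utilitarian view. \emph{Artificial Intelligence}, 227, 2015.
\bibitem[Brodkey et al.(2026)]{btr} J.~Brodkey, R.~Tamez, and A.~Roth. Groupwise distortion guarantees for preference-based alignment. arXiv:2610.05450, 2026.
\bibitem[Chen and Rakhlin(2025)]{chen} F.~Chen and A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
\bibitem[Collina et al.(2026)]{collina} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. Preprint, 2026.
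\bibitem[Fan(1953)]{fan} K.~Fan. Minimax theorems. \emph{PNAS}, 39, 1953.
\bibitem[Foster et al.(2022)]{frss} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
\bibitem[Foster et al.(2023)]{ffgr} D.~J. Foster, D.~P. Foster, N.~Golowich, and A.~Rakhlin. On the complexity of multi-agent decision making: From learning in games to partial monitoring. COLT, 2023.
\bibitem[Foster et al.(2024)]{fhqr} D.~J. Foster, Y.~Han, J.~Qian, and A.~Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
\bibitem[Freund et al.(1997)]{freund} Y.~Freund, R.~E. Schapire, Y.~Singer, and M.~K. Warmuth. Using and combining predictors that specialize. STOC, 1997.
\bibitem[Ge et al.(2026)]{ge} L.~Ge, D.~Halpern, G.~Kehne, and Y.~Vorobeychik. Linear social choice with few queries: A moment-based approach. arXiv:2603.19510, 2026.
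\bibitem[G\"olz et al.(2025)]{ghy} P.~G\"olz, N.~Haghtalab, and K.~Yang. Distortion of AI alignment: Does preference optimization optimize for preferences? arXiv:2505.23749, 2025.
\bibitem[Jayram(2009)]{jayram} T.~S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. RANDOM, 2009.
\bibitem[Lattimore and Gy\"orgy(2021)]{lg} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. COLT, 2021.
\bibitem[Lattimore and Szepesv\'ari(2020)]{ls} T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. COLT, 2020.
\bibitem[Mannor et al.(2009)]{mannor} S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{JMLR}, 10, 2009.
\bibitem[Munos et al.(2024)]{munos} R.~Munos et al. Nash learning from human feedback. ICML, 2024.
\bibitem[Noarov and Roth(2023)]{noarov} G.~Noarov and A.~Roth. The statistical scope of multicalibration. ICML, 2023.
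\bibitem[Perchet(2011)]{perchet} V.~Perchet. Approachability of convex sets in games with partial monitoring. \emph{Journal of Optimization Theory and Applications}, 149, 2011.
\bibitem[Procaccia and Rosenschein(2006)]{procaccia} A.~D. Procaccia and J.~S. Rosenschein. The distortion of cardinal preferences in voting. CIA, 2006.
\bibitem[Rothblum and Yona(2021)]{rothblum} G.~N. Rothblum and G.~Yona. Multi-group agnostic PAC learnability. ICML, 2021.
\bibitem[Russo and Van Roy(2016)]{russo} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 17, 2016.
\bibitem[Rustichini(1999)]{rustichini} A.~Rustichini. Minimizing regret: The general case. \emph{Games and Economic Behavior}, 29, 1999.
\bibitem[Tosh and Hsu(2022)]{tosh} C.~Tosh and D.~Hsu. Simple and near-optimal algorithms for hidden stratification and multi-group learning. ICML, 2022.
\end{thebibliography}

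\appendix

\section{Changing the population}
\label{app:measure}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
In the run on $\nu$, let $R_t:=\sqrt{P_\mu(Y_t\mid e_t)/P_\nu(Y_t\mid e_t)}$, and let $h_t$ be the $t$th Hellinger term. Given the past and $e_t$, we have $\E R_t=1-h_t$ and $\E R_t^2\le1$.

Define $Z_0:=1$ and $Z_t:=\min\{1,Z_{t-1}R_t\}$. Under the same conditioning,
\[
\E(1-Z_t)^2\le\E(1-Z_{t-1}R_t)^2\le(1-Z_{t-1})^2+2h_t.
\]
So $Z:=Z_n$ satisfies $\E^\nu(1-Z)^2\le2\eta$.

Since $Z^2$ is at most the likelihood ratio of the run, $\E^\nu[gZ^2]\le\E^\mu g$. The first claim now follows from $1\le2Z^2+2(1-Z)^2$. The second follows from $1\le Z^2+2(1-Z)$ and Cauchy--Schwarz.
\end{proof}

\section{Lower bounds}
\label{app:lower}

\subsection{Hiding a split among many attributes}

\begin{lemma}[Hidden attribute]
\label{lem:hidden}
Let $S$ be a split with $M$ cells such that $P_{\nu_i}\le BP_{\bar\nu}$ entrywise for every $i$, where $\log B\ge1$. Let $s\in(0,1]$ and an integer $d\ge2$ satisfy $48MTs\,I(S)\le\log d$. There is a family of $Md$ groups such that, for every algorithm with $T$ users, some instance has $M$ groups of masses $sw_1,\dots,sw_M$ with
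\[
\sum_kp_k\E[\Gap_k(\widehat\pi)]\ge s\Bigl(\Val(S)-(1+\sqrt m)\,d^{-1/(8\log B)}\Bigr),
\]
where the sum runs over those $M$ groups.
\end{lemma}

\begin{proof}
With probability $1-s$, the context is a symbol $\bot$ carrying any fixed population. Otherwise it is $x\in[M]^d$, with independent coordinates of law $w$. The groups are the sets $\{x:x_j=i\}$. In instance $j\in[d]$, the population at $x$ is $\nu_{x_j}$. In instance $0$, it is $\bar\nu$ at every $x$. Write $\E_j$ and $\Pr_j$ for training in instance $j$.

For a policy $\pi$, define
\[
\chi_j(\pi):=\E_x\bigl[\pi(x)^\top(\E_{\nu_{x_j}}u-\E_{\bar\nu}u)\bigr]\in[-1,1].
\]
Since $\E_x\pi(x)\in\B$, the $M$ groups of coordinate $j$ in instance $j$ satisfy
\[
\sum_kp_k\Gap_k(\pi)\ge s\bigl(\Val(S)-\chi_j(\pi)\bigr).
\]
The $d$ vector-valued functions $x\mapsto\E_{\nu_{x_j}}u-\E_{\bar\nu}u$ are orthogonal and have squared norm at most $m$. Bessel's inequality gives $\sum_j\chi_j(\pi)^2\le m$. Fix $j$ with $\E_0[\chi_j(\widehat\pi)^2]\le m/d$.

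Put $\gamma:=1/\log B\le1$. For $0\le r\le B$,
\[
r^{1+\gamma}-1-(1+\gamma)(r-1)\le6\gamma(r\log r-r+1).
\]
Indeed, both sides vanish at $r=1$ together with their derivatives, and the second derivatives satisfy $(1+\gamma)\gamma r^{\gamma-1}\le6\gamma/r$.

Apply this to the likelihood ratio of one answer, instance $j$ against instance $0$, at a context with $x_j=i$. Whichever question is asked, the KL divergence is at most $I(S)/w_i$. The $(1+\gamma)$th moment of the ratio is therefore at most $1+6\gamma I(S)/w_i$. Averaging over the fresh context gives $1+6\gamma sM\,I(S)$. So the likelihood ratio $\Lambda$ of the whole run satisfies
\[
\E_0\Lambda^{1+\gamma}\le\exp\bigl(6\gamma sMT\,I(S)\bigr)\le d^{\gamma/8}.
\]
Markov's inequality gives $\Pr_j(\Lambda>d^{1/4})\le d^{-\gamma/8}$. Hence
\[
\E_j\chi_j(\widehat\pi)\le d^{1/4}\sqrt{m/d}+d^{-\gamma/8}\le(1+\sqrt m)\,d^{-\gamma/8}.\qedhere
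\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the upper bound, apply Theorem~\ref{thm:upper}(a) with $h=\log(2Km)/T$ and let $\alpha\downarrow\omega(h)$.

For the lower bound, first note that $\Err\ge0$, because groups may have arbitrarily small mass. Fix a split $S$. Set $h:=\log d/(48mT)$ and $s:=\min\{1,h/I(S)\}$.

Choose a best alternative for each cell, and merge the cells with the same choice. This preserves the value and leaves at most $m$ cells. Next merge every cell of weight below $T^{-2}$ into the heaviest cell. Utilities lie in $[0,1]$, so the value falls by at most $m/T^2$. By convexity of KL divergence, merging never increases information.

All weights are now at least $T^{-2}$, so Lemma~\ref{lem:hidden} applies with $B=T^2$. The assumption on $d$ gives $d^{-1/(8\log B)}\le T^{-2}$. Therefore
\[
m\,\Err(T,K)\ge s\Val(S)-(m+1+\sqrt m)/T^2.
\]
Take the supremum over $S$ and use $\omega(h)\ge\omega(\log d/T)/(48m)$.
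\end{proof}

\subsection{A model in which overlap changes the exponent}

In the following model, a single population can afford to err on one side, because errors on that side are very cheap. Overlap forces the learner to take this precaution on behalf of small sets of users whom it cannot locate.

\begin{proof}[Proof of Theorem~\ref{thm:separation}(a)]
Let $\psi(x):=\exp(2-2/x)$ and $\psi(0):=0$. This is an increasing convex bijection of $[0,1]$. Its inverse $L(r)=2/(2+\log(1/r))$ is concave. For $z\in(0,1]$, let $\ell_z$ be the tangent line to $\psi$ at $z$. On $[0,1]$ we have $-1\le\ell_z\le\psi$.

\emph{The model.} There are two ordinary alternatives $a\in\{0,1\}$ and four special alternatives $A^+,A^-,B^+,B^-$. There is one question. One type has all utilities zero and always answers ``abstain.'' Every other type has a parameter $r\in[0,1]$ and answers ``yes'' with probability $1/2+r/4$, and ``no'' otherwise. It has utility one for a single special alternative, its favorite, and zero for the other three. Its ordinary utilities are
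\[
u_a=\frac23+\frac{a-L(r)}{12}\quad\text{if the favorite is }A^\pm,
\qquad
u_a=\frac23+\frac{r-\ell_z(a)}{12}\quad\text{if it is }B^\pm,
\]
where $z\in(0,1]$ is a further parameter of the type. These utilities lie in $[7/12,5/6]$.

\emph{One population.} Suppose first that nobody abstains, and let $\bar r$ be the mean of $r$. Serve alternative $1$ with probability $x$ and alternative $0$ otherwise. Ordinary benchmarks cause no shortfall, since $\frac23\cdot\frac56<\frac7{12}$.

Against a benchmark $A^\pm$, a user with that favorite has shortfall $(L(r)-x)/12$. Against $B^\pm$, a user with that favorite has shortfall at most $(\psi(x)-r)/12$. Any other user has shortfall at most $-7/12$, which is below both expressions. By concavity of $L$, the population shortfall is at most
\[
\tfrac1{12}\max\{0,\ L(\bar r)-x,\ \psi(x)-\bar r\}.
\]
Let $\widehat r\in[0,1]$ be a Hoeffding upper confidence bound for $\bar r$, and take $x=L(\widehat r)$. With probability $1-\delta/2$, the shortfall is at most $(\widehat r-\bar r)/12=O(\sqrt{\log(2/\delta)/n})$.

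If only a fraction $\phi$ of users respond, apply this rule to the responders. The shortfall is multiplied by $\phi$. Either $\phi\le8\log(2/\delta)/n$, or a Chernoff bound gives at least $\phi n/2$ responders with probability $1-\delta/2$. The same rate follows in both cases.

\emph{Overlapping groups.} Let $t:=240\eps$ and $z:=L(t)$, and define $f$ by
\[
\frac f{1-f}=\psi'(z)=\frac t2\bigl(2+\log(1/t)\bigr)^2.
\]
For small $\eps$ we have $f\le1/2$. Form a split with four cells, each a single type:
\begin{itemize}[itemsep=0pt]
\item favorites $A^+$ and $A^-$, with $r=t$ and weight $f/2$ each;
\item favorites $B^+$ and $B^-$, with $r=0$, tangent point $z$, and weight $(1-f)/2$ each.
\end{itemize}
Each cell is promised $2/3$. In the pooled population, special alternatives have welfare at most $1/2$. Either ordinary alternative $a$ has welfare
\[
\frac23+\frac{f(a-z)-(1-f)\bigl(t+\psi'(z)(a-z)\bigr)}{12}=\frac23-\frac{(1-f)t}{12}.
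\]
Thus $\Val(S)\ge t/24=10\eps$. Bounding KL divergence by $\chi^2$ divergence gives
\[
I(S)\le ft^2/3=O\bigl(\eps^3\log^2(1/\eps)\bigr).
\]
All likelihood ratios are at most two.

Apply Lemma~\ref{lem:hidden} with $M=4$, $s=1/2$, $\log B=1$, and $d=\lfloor K/4\rfloor$, placing abstainers at $\bot$. For small $\eps$, $(1+\sqrt6)d^{-1/8}\le\eps$. If $T\le\log d/(96I(S))$, some group therefore has $p_k\E[\Gap_k]>\eps$.

Finally, add $\bot$ to every group. Each mass becomes at least $1/2$, and $p_k\Gap_k$ is unchanged because abstainers have zero utility.
\end{proof}

\subsection{Guarantees in expectation and dependence on $m$}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(b)]
A type has two utilities summing to one and a designated weakly preferred alternative. It reports that alternative with probability $\gamma:=1-3^{-1/n}\le2/n$ and is otherwise silent. The population learner serves the first report, or tosses a fair coin if there is none.

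Suppose a fraction $f$ designate alternative $1$. It is then served with probability $x=1/6+2f/3\le5/6$, and its welfare $W$ is at most $(1+f)/2$. The expected shortfall against it is
\[
W\bigl(\tfrac53-2x\bigr)-(1-x)\le-\tfrac16(2f-1)^2\le0.
\]
Alternative $2$ is symmetric.

Now let $\Delta:=9\eps$. In one cell, a fraction $1/2+\Delta$ have utilities $(1,0)$. The rest have utilities $(1/2,1/2)$ and designate alternative $2$. The other cell is the mirror image, and the weights are equal. Then $\Val(S)=\Delta/3=3\eps$ and $I(S)\le4\gamma\Delta^2$.

Apply Lemma~\ref{lem:hidden} with $s=1$, $\log B=1$, and $d=\lfloor K/2\rfloor$. It gives two groups with average expected shortfall at least $2\eps$, unless $T=\Omega(n\log K/\eps^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(c)]
The ordinary alternatives are the pairs $(x,y)\in\{0,1\}^r\times\{0,1\}$. A \emph{label} is one of the following sets of ordinary alternatives: a set $\{(x,y):x_i=b\}$, or the graph of a function $g:\{0,1\}^r\to\{0,1\}$. Each label also has its own special alternative. Thus $\log m=\Theta(2^r)$.

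A type consists of a label and one element of that label, and it reports the element. Its utility is $1$ for its label's special alternative and $0$ for the other special alternatives. Its utility for an ordinary alternative is $1/2$ inside the label and $1/4$ outside.

Serving a random user's report gives welfare at least $1/4$, which is enough against ordinary benchmarks. If a fraction $f$ share a label, the expected welfare is at least $(1+f^2)/4\ge f/2$, which is enough against that label's special alternative. The empirical distribution of $n$ reports has the same expected welfare, with standard deviation at most $n^{-1/2}$. So hypothesis (a) holds with $n=O(r^2)$.

Let the context $x$ be uniform on $\{0,1\}^r$, with the $2r$ groups $\{x_i=b\}$. Fix $g$, and let the user at $x$ report $(x,g(x))$. In instance $0$, every user's label is the graph of $g$. In instance $i\in[r]$, the label at $x$ is $\{(x',y):x'_i=x_i\}$. These instances generate identical data. In each of them, two complementary groups have optimal welfare one, so the algorithm must obtain expected population welfare at least $1/2-\eps$.

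Call an outcome at $x$ a \emph{miss} unless it has the form $(x,y)$. Averaged over instances $1,\dots,r$, a miss has utility at most $1/2-1/(4r)$, while any other outcome has utility $1/2$. So misses have probability at most $4r\eps$. Instance $0$ then forces the outcome $(x,g(x))$ to have probability at least $1-4\eps-16r\eps\ge3/4$.

For a uniformly random $g$, this probability is at most $1/2+T/2^{r+1}$. Hence $T\ge2^{r-1}$.
\end{proof}

\section{Guarantees beyond distortion}

\subsection{The characterization}
\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
\emph{(i) implies (ii).} We claim that some rule $F$ satisfies
\begin{equation}
\frac1M\sum_{i=1}^MW_{\nu_i}(F(P_{\nu_i}))\ge\Gamma\Bigl(\frac1M\sum_{i=1}^M\nu_i\Bigr)
\label{eq:lists}
\end{equation}
for every finite list of populations, with repetitions allowed. Rules form a compact product of copies of $\B$, and each constraint is closed. It therefore suffices to handle finitely many lists. Let $R$ bound their lengths.

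Create equally likely contexts $(P,j)$, where $P$ is a table occurring in the lists and $j\in\mathbb Z_R$. Give $(P,j)$ the table $P$, and make every nonempty set of contexts a group. Let $\pi$ be the policy supplied by (i), and put $F(P):=R^{-1}\sum_j\pi(P,j)$.

Fix a list and a shift $j$. The contexts $(P_{\nu_i},i+j)$ for $i\in[M]$ are distinct and form a group. Some consistent instance places $\nu_i$ at the $i$th of them. Thus \eqref{eq:lists} holds with $\pi(P_{\nu_i},i+j)$ in place of $F(P_{\nu_i})$. Averaging over $j$ proves the claim.

Define $\Gamma'(\mu)$ as the infimum of $\sum_iw_iW_{\nu_i}(F(P_{\nu_i}))$ over splits with $\bar\nu=\mu$. It is convex, because splits can be concatenated. The one-cell split shows that $F$ attains it. Inequality \eqref{eq:lists} covers rational weights, and continuity of $\Gamma$ extends it to all weights. Hence $\Gamma'\ge\Gamma$.

\emph{(ii) implies (iii).} Let $F$ attain a convex $\Gamma'\ge\Gamma$. The lower semicontinuous envelope of $\Gamma'$ is convex, and it still dominates $\Gamma$ because $\Gamma$ is continuous. By the Hahn--Banach theorem, this envelope is the supremum of its minorants $\mu\mapsto\E_\mu v$ with $v$ continuous. Each such $v$ is at most one, since $\Gamma'\le1$.

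The space of populations is compact. So finitely many of these minorants give a guarantee $\Gamma''$ of the form \eqref{eq:benchmarks} with $\Gamma-\eps\le\Gamma''\le\Gamma'$.

For a table $P$, the populations with $\Gamma''(\mu)-W_\mu(F(P))\ge\eps$ form a compact set. Their tables form a compact set that does not contain $P$. Let $U_P$ be its complement. The open sets $U_P$ cover the compact set of all tables. By the Lebesgue number lemma, there is $\gamma>0$ such that every set of tables of diameter at most $\gamma$ lies in some $U_P$.

A population learner can estimate its table within $\gamma/2$, with probability $1-\eps$, from a number of users independent of $\mu$. It then outputs $F(P)$, where $U_P$ contains all tables within $\gamma/2$ of the estimate. Its expected violation of $\Gamma''$ is at most $2\eps$. Theorem~\ref{thm:transfer}(a) gives (iii) after rescaling $\eps$.

\emph{(iii) implies (i).} Take $p$ to be the smallest group mass. The algorithm's expected output is a feasible policy determined by the data in (i). In every consistent instance, its shortfalls are at most $\eps+\delta\max|\Gamma|$. Policies on a finite context space form a compact set, so a limit point as $\eps,\delta\to0$ satisfies (i).
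\end{proof}

\subsection{Conflicting instance-optimal guarantees}
\label{app:bt}

\begin{proof}[Proof of Proposition~\ref{prop:bt}]
Write $f(x):=\tanh(\beta x/2)$, $z:=2\log\beta/\beta$, and $y:=3\log\beta/\beta<1$. Define $w\in(0,z]$ and $\gamma\in(0,1)$ by
\[
f(1)f(w)=f(y)f(z),\qquad\gamma f(1-w)=(1-\gamma)f(y-z).
\]
Since $f(y-z)=(\beta-1)/(\beta+1)\ge1/2$, we have $\gamma\ge1/3$.

Let $r:=\lceil\beta\rceil$ and $m:=r^3$. The context is a uniformly random $r$-element set $X$ of alternatives. Group $k\in[m]$ consists of the contexts that contain $k$.

At context $X$, alternatives outside $X$ have utility zero, and one member of $X$ is \emph{planted}. With probability $\gamma$, the planted member has utility $1$ and the other members have utility $w$. Otherwise, the planted member has utility $z$ and the others have utility $y$.

By the choice of $\gamma$, all margins within $X$ are zero. The identity $f(a)-f(b)=f(a-b)(1-f(a)f(b))$ gives
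\[
\gamma f(1)+(1-\gamma)f(z)=\gamma f(w)+(1-\gamma)f(y).
\]
So every member of $X$ has the same margin against every outsider, and this margin is at least $f(z)\ge1-2/\beta^2$. In particular, the answer tables do not depend on which members are planted.

\emph{Part (a).} Within group $k$, any other alternative $a$ belongs to $X$ with probability $(r-1)/(m-1)\le\beta^{-2}$. The group's margin for $k$ against $a$ is therefore at least $1-3/\beta^2$.

Consider any population $\mu$ with these margins. The nonnegative variable $1-f(u_k-u_a)$ has mean at most $3/\beta^2$, and it is at least one when $u_a\ge u_k$. Hence
\[
W_\mu(a)\le W_\mu(k)+3/\beta^2.
\]
Moreover $f(u_k-u_a)\le\beta u_k/2$, so $W_\mu(k)\ge3/(2\beta)$. Together these give $W_\mu(a)\le(1+2/\beta)W_\mu(k)$.

\emph{Part (b).} In instance $k$, plant $k$ at every context that contains it, and plant arbitrarily elsewhere. All instances generate the same data, so the algorithm has the same expected output $\bar\pi$ in each. Moreover,
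\[
\frac1m\sum_k\E[\bar\pi(k\mid X)\mid k\in X]=\frac1r\,\E\sum_{k\in X}\bar\pi(k\mid X)\le\frac1r.
\]
Choose $k$ whose term is at most $1/r$. In instance $k$,
\[
\E[W_k(\widehat\pi)]\le1/r+y\le4\log\beta/\beta,
\]
while $W_k^\star\ge\gamma\ge1/3$.
\end{proof}

\end{document}
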